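\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sol}{\mathcal{S}^\star}
\newcommand{\Xs}{X^\star}
\newcommand{\Ys}{Y^\star}
\newcommand{\xs}{x^\star}
\newcommand{\ys}{y^\star}
\newcommand{\zs}{z^\star}
\newcommand{\ps}{p^\star}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\ri}{ri}
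\newcommand{\mybox}[1]{\begin{center}\fbox{\parbox{0.88\textwidth}{\centering #1}}\end{center}}

\title{Quadratic growth characterizes linear convergence of\\ primal-dual methods for degenerate convex programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Primal-dual methods for convex programs tend to start slowly and finish at a linear rate. The standard explanation of the second stage is metric subregularity of the KKT map. With nonlinear constraints this property can fail at degenerate solutions, and such solutions can attract an open set of initial points. We determine what is needed in its place. For a class of algorithms that includes the proximal point and extragradient methods, every run converges linearly if, and only if, the primal problem has quadratic growth. We assume that a KKT point exists, but no strict complementarity, uniqueness, or constraint qualification. The equivalence holds when the Hessians of the data are H\"older continuous with exponent greater than $1/2$, and it is false for exponent $1/2$. For Lipschitz Hessians, the $k$th iterate of either method is within $Ck^{-1}e^{-\sigma k/C}$ of its limit, where $\sigma$ is the smallest positive multiplier at the limit and $C$ does not depend on the limit. The factor $k^{-1}$ and the dependence on $\sigma$ are both optimal.
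\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the convex program
\begin{equation}\label{eq:P}
\ps=\min_{x\in\R^n} f(x)\qquad\text{s.t.}\qquad G(x):=(g_1(x),\dots,g_m(x))\le 0,
\end{equation}
with smooth data and Lagrangian $\cL(x,y)=f(x)+\ip{y,G(x)}$. The proximal point method (PPM) and the extragradient method (EGM) look for a zero of its KKT map $\cF$. Their iterates $z^k=(x^k,y^k)$ typically converge in two stages, first sublinearly and then linearly. D\'iaz, Izquierdo Lehmann, Lu, and Yang~\cite{DILY} gave a nonasymptotic account of this behavior that allows the limit to be \emph{degenerate}, that is, to violate strict complementarity. Their hypothesis on the problem is \emph{metric subregularity}: near the set $\sol=\Xs\times\Ys$ of primal-dual solutions,
\begin{equation}\label{eq:MS}
\alpha\dist(z,\sol)\le\dist(0,\cF(z))\qquad\text{for some }\alpha>0 .
\end{equation}

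Linear and quadratic programs satisfy \eqref{eq:MS} on bounded sets. Once a constraint is nonlinear, degeneracy itself can destroy it. Take
\begin{equation}\label{eq:toy}
\min\ -x_1\qquad\text{s.t.}\qquad x_1\le0,\quad x_1+\tfrac12x_2^2\le0 .
\end{equation}
This problem has a Slater point and the unique minimizer $0$, and its objective grows quadratically on the feasible set. Yet the point $x=(0,t)$, $y=(1,0)$ has distance $|t|$ to $\sol$ and residual $t^2/2$. The degenerate multiplier $(1,0)$ is \emph{critical} in the sense of Izmailov and Solodov~\cite{IS}. Critical multipliers are known to attract Newton-type methods and slow them down. They also attract PPM: in Example~\ref{ex:attract}, an open set of initial points converges to one. Assuming \eqref{eq:MS} only at the limit therefore does not resolve the difficulty, and we ask:

\mybox{\it For which convex programs does the linear stage always arrive,\\ and how long does it take?}

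The answer involves only the primal problem. Let $\Phi(x)=(f(x)-\ps)_++\|G(x)_+\|$. We say that \eqref{eq:P} has \emph{quadratic growth} if on every bounded set
\begin{equation}\label{eq:QG}
\Phi(x)\ge\mu\dist(x,\Xs)^2\qquad\text{for some }\mu>0 .
\end{equation}
Under Slater's condition, this is the usual quadratic growth of $f$ on bounded parts of the feasible set. It is strictly weaker than \eqref{eq:MS}. Our main result is Theorem~\ref{thm:main}.

\mybox{If the Hessians are H\"older continuous with exponent $\beta>1/2$, then all runs converge linearly if, and only if, the problem has quadratic growth.}

The threshold is exact. For $\beta=1/2$, Example~\ref{ex:holder} has quadratic growth and a run with error of order $k^{-2}$.

The linear rate cannot be uniform over runs, since uniform linear convergence forces subregularity~\cite{LTT}. We show that one number accounts for the lack of uniformity. Let $\zs=(\xs,\ys)$ be the limit of the run, and let
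\begin{equation}\label{eq:sigma}
\sigma=\min\big(\{1\}\cup\{\ys_j:\ys_j>0\}\big).
\end{equation}
Multipliers that vanish at the limit do not enter this definition. Theorem~\ref{thm:rates} covers both stages with one bound.

\mybox{With Lipschitz Hessians and quadratic growth, $\ \|z^k-\zs\|\le \dfrac Ck\,e^{-\sigma k/C}$ for all $k\ge1$.}

The proofs compare the run with the solution set $\cK$ of the KKT system linearized at $\zs$. The distance to $\cK$ contracts, up to an error of order $r^{1+\beta}$, where $r=\|z^k-\zs\|$. A run that does not converge linearly must therefore creep along $\cK$ with steps of size $O(r^{1+\beta})$. The limit is no farther from any solution than the iterates are, and $\Ys$ is a polyhedron. Together these facts keep $y^k$ within $O(r^{1+\beta})$ of $\ys$. Quadratic growth, however, moves the multipliers at speed of order $r^2$ for as long as $x^k$ stays in place, which is about $r^{-\beta}$ steps. The resulting displacement $r^{2-\beta}$ is much larger than $r^{1+\beta}$ exactly when $\beta>1/2$.

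\paragraph{Outline.} Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:setting} describes the problems and algorithms. Section~\ref{sec:guarantees} states the guarantees and shows that they are sharp. The appendices contain the proofs.

\subsection*{Related literature}

The closest work is \cite{DILY}, which extends the analysis of Lu and Yang~\cite{LY} for linear programs. We borrow from it the use of an algorithmic template, the identifiable set, the stability radius, and the idea of exploiting star non-expansiveness. Its guarantees allow nonsmooth data and have explicit constants, but its rates depend on subregularity moduli that can vanish in our setting.

\paragraph{Growth and subregularity.} Linear convergence of PPM and EGM under error bounds such as \eqref{eq:MS} is classical~\cite{Luque,Tseng}. Recent methods for nonlinear constraints rely on the same hypothesis~\cite{AW}. For minimization, quadratic growth is equivalent to subregularity of the subdifferential~\cite{DL}, and Bonnans and Ioffe~\cite{BI} characterize it for convex programs. For saddle problems, subregularity corresponds to growth of a smoothed gap~\cite{Fercoq,DLY}. Ding, Lu, and Yang~\cite{DLY} derive it for conic programs from strict complementarity and a condition on the faces of the cone. Our linear rates hold where subregularity is false.

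\paragraph{Critical multipliers.} The local theory of the method of multipliers in \cite{IKS} assumes a noncritical multiplier. For convex problems, Cui, Sun, and Toh~\cite{CST} obtain fast convergence of its KKT residuals from dual quadratic growth alone. That method minimizes over $x$ in each iteration, so it is a proximal method on the dual. In PPM and EGM both variables take bounded steps, and this reduction is unavailable.

\paragraph{Identification and sublinear rates.} For linear programs, Liu, Lu, and Ge~\cite{LLG} show that the primal-dual hybrid gradient method identifies even the degenerate indices. We use identification in the weaker sense of \cite{DILY}. The worst-case last-iterate residual of EGM is $\Theta(1/\sqrt k)$~\cite{COZ,Golowich}. The hard instance depends on $k$, so this is consistent with the problem-dependent estimate that we use for the first stage.

\section{Preliminaries}\label{sec:prelim}

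Norms are Euclidean, $\ri$ denotes relative interior, and $g_0:=f$. Let $\cZ=\R^n\times\R^m_+$ and $F(x,y)=(\nabla_x\cL(x,y),-G(x))$. The KKT map is
\[
\cF(z)=\{F(z)-(0,\nu):\ \nu\ge0,\ \ip{\nu,y}=0\}\qquad\text{for }z=(x,y)\in\cZ,
\]
and it is empty elsewhere. The vectors $-(0,\nu)$ form the normal cone to $\cZ$ at $z$. The map $\cF$ is maximal monotone~\cite{Rock}, so its graph is closed and its resolvent is everywhere defined and nonexpansive. When $\sol=\cF^{-1}(0)$ is nonempty, it is the product of the set $\Xs$ of minimizers and the set $\Ys$ of multipliers. Convexity gives
\begin{equation}\label{eq:cc}
\ip{F(z),z-z'}\ge\cL(x,y')-\cL(x',y)\qquad\text{for }z,z'\in\cZ .
\end{equation}
The right side is nonnegative if $z'\in\sol$. We also use Hoffman's bound~\cite{Hoffman}: the distance to a nonempty polyhedron is at most a constant times the violation of its defining system.

\section{Setting and algorithms}\label{sec:setting}

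\subsection{Problem class}

\begin{assumption}\label{a:problem}
The functions $g_0,\dots,g_m\colon\R^n\to\R$ are convex and twice differentiable. Their Hessians are H\"older continuous on bounded sets with exponent $\beta\in(0,1]$. The set $\sol$ is nonempty.
\end{assumption}

Both $\Xs$ and $\Ys$ may be unbounded, and affine equations can be written as pairs of inequalities. Convex quadratically constrained programs have $\beta=1$. Throughout, we fix $\hat z=(\hat x,\hat y)\in\ri\sol$ and $R>0$, and take initial points in
\[
\cD=\{z\in\cZ:\|z-\hat z\|\le R\}.
\]

\subsection{Algorithmic template}

From each $z^0\in\cD$, the algorithm produces a \emph{run}, consisting of iterates $z^k\in\cZ$ and auxiliary points $\tilde z^{k+1}\in\cZ$. We measure its steps by $s_k=\|z^k-\tilde z^{k+1}\|+\|\tilde z^{k+1}-z^{k+1}\|$. The first assumption is a strict form of Nemirovski's condition for the prox-method~\cite{Nem}.

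\begin{assumption}\label{a:step}
There are $\eta,\gamma>0$ such that every run satisfies the following for all $k\ge0$.
\begin{itemize}
\item[$(i)$] (\textbf{Update}) $z^{k+1}=\proj_\cZ\big(z^k-\eta F(\tilde z^{k+1})\big)$.
\item[$(ii)$] (\textbf{Accuracy}) $2\eta\ip{F(\tilde z^{k+1}),\tilde z^{k+1}-z^{k+1}}\le\|z^{k+1}-z^k\|^2-s_k^2/\gamma$.
\end{itemize}
\end{assumption}

The update defines $\nu^{k+1}\ge0$, orthogonal to $y^{k+1}$, through
\begin{equation}\label{eq:update}
z^k-z^{k+1}=\eta\big(F(\tilde z^{k+1})-(0,\nu^{k+1})\big).
\end{equation}
For $k\ge1$, let $\xi^k=F(z^k)-(0,\nu^k)\in\cF(z^k)$ and $e_k=\|\xi^k\|$. The next assumption is needed only for the nonasymptotic bounds.

\begin{assumption}[\textbf{Residual decrease}]\label{a:res}
Every run satisfies, for all $k\ge1$,
\[
\|\xi^{k+1}-\xi^k\|^2+\|F(z^{k+1})-F(\tilde z^{k+1})\|^2\le\gamma(e_k^2-e_{k+1}^2).
\]
\end{assumption}

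\paragraph{Constants.} We write $a\lesssim b$ for $a\le Cb$. The positive constants $c$ and $C$ depend only on the problem, $\hat z$, $R$, $\eta$, and $\gamma$. \emph{They do not depend on the run or its limit.} The symbols $O(\cdot)$ and $o(\cdot)$ may depend on the run.

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{a:problem} and~\ref{a:step}, every run stays in $\cD$ and converges to some $\zs\in\sol$. The error $r_k=\|z^k-\zs\|$ is nonincreasing, and
\begin{equation}\label{eq:star}
\|\zs-\bar z\|\le\|z^k-\bar z\|\qquad\text{for all }\bar z\in\sol .
\end{equation}
Moreover, $r_k\le2\dist(z^k,\sol)$, $\ \sum_{l\ge k}s_l^2\le\gamma r_k^2$, and $e_{k+1}\lesssim s_k$.
\end{lemma}

\subsection{Instantiations of the template}

We treat the two methods of \cite{DILY} that apply to nonlinear constraints. The other two, the primal-dual hybrid gradient method and ADMM, require affine constraints there and are not covered here.

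\paragraph{Proximal point method.} This is the iteration $z^{k+1}=(\mathrm{Id}+\eta\cF)^{-1}(z^k)$, also called the proximal method of multipliers~\cite{Rock}. We set $\tilde z^{k+1}=z^{k+1}$.

\paragraph{Extragradient method.} This is the update in Assumption~\ref{a:step}$(i)$ with the auxiliary point $\tilde z^{k+1}=\proj_\cZ(z^k-\eta F(z^k))$~\cite{Korp}. Let $L$ be a Lipschitz constant of $F$ on $\{z\in\cZ:\|z-\hat z\|\le2R\}$.

\begin{proposition}\label{prop:inst}
Assumptions~\ref{a:step} and~\ref{a:res} hold for PPM with any $\eta>0$ and $\gamma=1$. They hold for EGM with any $\eta<1/L$ and $\gamma=6/(1-\eta L)$.
\end{proposition}

\section{Guarantees}\label{sec:guarantees}

Section~\ref{sec:char} characterizes linear convergence, Section~\ref{sec:rates} gives nonasymptotic rates, and Section~\ref{sec:sharp} examines sharpness.

\subsection{A characterization of linear convergence}\label{sec:char}

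Fix a run with limit $\zs$, and define $\sigma$ by \eqref{eq:sigma}. Let $B=\{j:\ys_j>0\}$, let $H=\nabla^2_{xx}\cL(\zs)$, and let $G_\star$ be the first-order Taylor expansion of $G$ at $\xs$. Define
\[
\cK=\{x:\ H(x-\xs)=0,\ \ G_\star(x)\le0,\ \ G_\star(x)_B=0\}\times\Ys,\qquad D_k=\dist(z^k,\cK).
\]
The polyhedron $\cK$ contains $\zs$, and it can be much larger than $\sol$. For \eqref{eq:toy} with $\ys=(1,0)$, its first factor is the whole $x_2$-axis. Our first result needs no growth condition.

\begin{proposition}[\textbf{Dichotomy}]\label{prop:dich}
Under Assumptions~\ref{a:problem} and~\ref{a:step}, every run is of exactly one of two types.
\begin{itemize}
\item \textbf{Fast}: $r_k=O(e^{-c\sigma k})$.
\item \textbf{Slow}: $D_k+s_k=O(r_k^{1+\beta})$ and $\liminf_{k}k^{1/\beta}r_k>0$.
\end{itemize}
\end{proposition}

The main theorem decides when slow runs exist.

\begin{theorem}[\textbf{Linear convergence is equivalent to quadratic growth}]\label{thm:main}
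Suppose that Assumptions~\ref{a:problem} and~\ref{a:step} hold.
\begin{itemize}
\item[$(i)$] If the problem has quadratic growth and $\beta>1/2$, then every run is fast.
\item[$(ii)$] If the problem does not have quadratic growth, then some run is slow, provided that $R$ exceeds a threshold depending only on the problem and $\hat z$.
\end{itemize}
\end{theorem}

For instance, quadratic growth holds if $\cL(\cdot,y)$ is strongly convex for \emph{one} $y\in\Ys$, because $\cL(x,y)-\ps\le(1+\|y\|)\Phi(x)$. Part $(i)$ then gives linear convergence even to multipliers at which the Lagrangian is flat.

\subsection{Two-stage convergence rates}\label{sec:rates}

Let $N=\{j:g_j(\xs)<0\}$. Following \cite{DILY}, define the identifiable set
\[
\cM=\{(x,y)\in\cZ:\ G(x)_N<0,\ y_N=0,\ y_B>0\}.
\]
Let $\delta$ be the largest $t\le1$ such that $G(x)_N<0$ and $y_B>0$ on the open ball of radius $t$ around $\zs$. Then $0<\delta\le\sigma$.

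\begin{theorem}[\textbf{Two-stage rates without subregularity}]\label{thm:rates}
Suppose that Assumptions~\ref{a:problem}--\ref{a:res} hold with $\beta=1$, and that the problem has quadratic growth. Then every run satisfies, for all $k\ge1$,
\[
\|z^k-\zs\|\le\frac Ck\,e^{-\sigma k/C}\qquad\text{and}\qquad
\Phi(x^k)+\dist(0,\cF(z^k))\le\frac C{k^2}\,e^{-\sigma k/C}.
\]
Moreover, $z^k\in\cM$ for all $k\ge C/\delta$.
\end{theorem}

Thus the sublinear stage lasts at most $C/\sigma$ iterations. For $\varepsilon\le1/2$, the error falls below $\varepsilon$ within $C\min\{\varepsilon^{-1},\sigma^{-1}\log(1/\varepsilon)\}$ iterations. We do not track $C$ explicitly. Besides $\eta$, $\gamma$, $R$, and the growth and smoothness constants, it involves finitely many Hoffman constants, the nonzero entries of $\hat y$ and $G(\hat x)$, and the nonzero eigenvalues of the Hessians on $\Xs$.

\subsection{Sharpness of the guarantees}\label{sec:sharp}

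The three examples below have a Slater point, the unique minimizer $0$, and quadratic growth. In each of them we run PPM.

\begin{example}[\textbf{The rate is optimal}]\label{ex:rate}
For \eqref{eq:toy} we have $\Phi(x)\ge\max\{|x_1|,x_2^2/2\}$ and $\Ys=\{y\ge0:y_1+y_2=1\}$. Start at $z^0=(0,t,1-4t,4t)$ with $0<t\le1/8$. All iterates stay within distance $t$ of the solution $(0,0,1-4t,4t)$, so $y_2^k$ and $\sigma$ lie in $[3t,5t]$. Since $x_2^{k+1}=x_2^k/(1+\eta y_2^{k+1})$,
\[
r_k\ge te^{-5\eta tk}\ge\frac\sigma5\,e^{-2\eta\sigma k}.
\]
Hence the exponent $\sigma k$ in Theorem~\ref{thm:rates} has the right order. Taking $k=\lceil1/\sigma\rceil$ and letting $t\to0$ shows that the factor $1/k$ is also optimal, on this one problem.
\end{example}

\begin{example}[\textbf{Critical multipliers can attract open sets}]\label{ex:attract}
Consider
\[
\min\ -x_1+\tfrac54x_1^2+\tfrac1{12}\big(\sqrt{10}\,x_2-x_3\big)^2\qquad\text{s.t.}\qquad x_1\le0,\quad x_1+\tfrac12x_2^2\le0,\quad x_2\le0 .
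\]
Quadratic growth holds because $f+g_2$ is a positive definite quadratic form. Subregularity fails at $\zs=(0,(1,0,0))$: for $t>0$, the point $x=-t(0,1,\sqrt{10})$, $y=(1,0,0)$ has residual $t^2/2$ and distance $\sqrt{11}\,t$ to $\sol$. These points lie in $\cM$, so the restricted modulus of \cite{DILY} vanishes too.

While $y_1,y_3>0$ and $y_2=0$, PPM is linear. It multiplies $(x_1,y_1-1)$ by $(\mathrm{Id}+\eta M_1)^{-1}$ and $(x_2,x_3,y_3)$ by $(\mathrm{Id}+\eta M_2)^{-1}$, where
\[
M_1=\begin{bmatrix}5/2&1\\-1&0\end{bmatrix},\qquad
M_2=\begin{bmatrix}10/6&-\sqrt{10}/6&1\\-\sqrt{10}/6&1/6&0\\-1&0&0\end{bmatrix}.
\]
The spectra are $\{\frac12,2\}$ and $\{\frac13,\frac12,1\}$. The smallest eigenvalues have eigenvectors $v_1=(-1,2)$ and $v_2=(-1,\sqrt{10},3)$.

Start sufficiently close to $x=(-1,-1,\sqrt{10})$, $y=(3,0,3)$. Under the linear recursion, the two blocks equal $(1+\eta/2)^{-k}v_1$ and $(1+\eta/3)^{-k}v_2$ up to a relative error that is small uniformly in $k$. Since $(1+\eta/3)^2>1+\eta/2$, we get $y_1^k,y_3^k>0$ and $g_2(x^k)\le-\frac14(1+\eta/2)^{-k}$. A small $y_2^0$ is therefore projected to zero in the first step and stays there, so the linear recursion is the PPM run. All these runs converge to $\zs$.
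\end{example}

\begin{example}[\textbf{The exponent $1/2$ is optimal}]\label{ex:holder}
Replace the objective of \eqref{eq:toy} by
\[
f(x)=-x_1+\tfrac25|x_2-x_1|^{5/2}.
\]
Then $\beta=1/2$, and still $\Phi(x)\ge\max\{|x_1|,x_2^2/2\}$. We construct a slow run with $\eta=1$.

First delete the second constraint. The reduced problem has the unique KKT point $(0,1)$ and lacks quadratic growth, so it has a slow run by Theorem~\ref{thm:main}$(ii)$. Write $t_k=x_2^k$ and $w_k=y_1^k-1$. Since $\cK=\{x:x_1=0\}\times\{1\}$, we have $|x_1^k|+|w_k|=O(|t_k|^{3/2})$ and $t_{k+1}/t_k\to1$. Near the limit the iteration is odd in $(x,w)$. After discarding initial terms, we may therefore assume $t_k>|x_1^k|$. With $\varphi_k=(t_k-x_1^k)^{3/2}$, the iteration reads
\[
x_1^{k+1}=x_1^k-w_{k+1}+\varphi_{k+1},\qquad w_{k+1}=w_k+x_1^{k+1},\qquad t_{k+1}=t_k-\varphi_{k+1}.
\]
Here $\varphi_k=t_k^{3/2}+o(1)\,x_1^k$. Thus $t_k\sim4/k^2$ and $t_k^{3/2}-t_{k+1}^{3/2}\sim\frac32t_k^2$. The vector $u_k=(x_1^k,\,w_k-t_k^{3/2})/t_k^2$ then satisfies
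\[
(A+o(1))\,u_{k+1}=u_k+(0,\tfrac32)+o(1),\qquad A=\begin{bmatrix}1&1\\-1&1\end{bmatrix}.
\]
Since $\|A^{-1}\|<1$, it converges to the fixed point $(-\frac32,0)$. Hence $g_2(x^k)\sim-t_k^2$ is eventually negative. Appending $y_2^k=0$ to a tail of this run gives a run for the full problem, with $r_k$ of order $k^{-2}$.
\end{example}

\appendix

\section{Missing proofs from Section~\ref{sec:setting}}

\subsection{Proof of Lemma~\ref{lem:basic}}

For $z=(x,y)\in\cZ$, let
\[
\Gamma_k(z)=\ip{F(\tilde z^{k+1}),\tilde z^{k+1}-z}+\ip{\nu^{k+1},y}.
\]
The second term is nonnegative. Expand
\[
\|z^{k+1}-z\|^2=\|z^k-z\|^2-\|z^{k+1}-z^k\|^2-2\ip{z^k-z^{k+1},z^{k+1}-z},
\]
and use \eqref{eq:update} and Assumption~\ref{a:step}$(ii)$. This gives
\begin{equation}\label{eq:descent}
\|z^{k+1}-z\|^2\le\|z^k-z\|^2-2\eta\Gamma_k(z)-s_k^2/\gamma .
\end{equation}
For $z\in\sol$ we have $\Gamma_k(z)\ge0$ by \eqref{eq:cc}. So the distance to each solution is nonincreasing, the run stays in $\cD$, and $\sum_ks_k^2\le\gamma R^2$. The auxiliary points therefore lie in
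\[
\cD'=\{z\in\cZ:\|z-\hat z\|\le(1+\sqrt\gamma)R\}.
\]
Since $F$ is Lipschitz on $\cD'$, \eqref{eq:update} gives $e_{k+1}\lesssim s_k\to0$. Thus any cluster point $\zs$ is a solution, and monotonicity of $\|z^k-\zs\|$ gives convergence. Passing to the limit yields \eqref{eq:star}, and hence $r_k\le2\|z^k-\bar z\|$ for all $\bar z\in\sol$. Summing \eqref{eq:descent} with $z=\zs$ bounds $\sum_{l\ge k}s_l^2$. \qed

\subsection{Proof of Proposition~\ref{prop:inst}}

For PPM, Assumption~\ref{a:step} is immediate. Since $z^k-z^{k+1}=\eta\xi^{k+1}$, monotonicity gives $\ip{\xi^k-\xi^{k+1},\xi^{k+1}}\ge0$, which is Assumption~\ref{a:res}.

For EGM, let $\ell=\eta L$ and suppose inductively that $z^k\in\cD$. Nonexpansiveness of the projection gives $\|\tilde z^{k+1}-\hat z\|\le2R$. Put $p=z^k-\tilde z^{k+1}$ and $q=z^k-z^{k+1}$. The vector $p-\eta F(z^k)$ is normal to $\cZ$ at $\tilde z^{k+1}$, so
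\begin{equation}\label{eq:normal}
\ip{p-\eta F(z^k),q-p}\ge0 .
\end{equation}
Consequently,
\[
2\eta\ip{F(\tilde z^{k+1}),q-p}\le2\ip{p,q-p}+2\ell\|p\|\|q-p\|\le\|q\|^2-(1-\ell)\big(\|p\|^2+\|q-p\|^2\big).
\]
This proves Assumption~\ref{a:step}$(ii)$, and \eqref{eq:descent} gives $z^{k+1}\in\cD$.

Assumption~\ref{a:res} is a quantitative form of the residual monotonicity in \cite{COZ}. Let $u=\eta\xi^k$ and $u'=\eta\xi^{k+1}$. Monotonicity of $F$ and normality at $z^k$ and $z^{k+1}$ give
\[
\eta\ip{F(z^k)-F(z^{k+1}),q}\ge0,\qquad\ip{u-\eta F(z^k),p}\ge0,\qquad\ip{u'-\eta F(z^{k+1}),-q}\ge0 .
\]
Adding these to \eqref{eq:normal} yields $\ip{p-u',q}+\ip{u-p,p}\ge0$, that is,
\[
\|u\|^2-\|u'\|^2\ge\|u-p\|^2+\|p-q\|^2-\|u'-q\|^2 .
\]
Here $\|u'-q\|=\eta\|F(z^{k+1})-F(\tilde z^{k+1})\|\le\ell\|p-q\|$. Hence
\[
\|u-u'\|^2+\|u'-q\|^2\le6\big(\|u-p\|^2+\|p-q\|^2\big)\le\frac6{1-\ell}\big(\|u\|^2-\|u'\|^2\big).\qquad\qed
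\]

\section{Missing proofs from Section~\ref{sec:guarantees}}

\subsection{Geometry of the solution set}

The estimates in this subsection make our constants independent of the limit. Let $I=\{j\ge1:g_j(\hat x)=0\}$ and $E=\{j:\hat y_j>0\}\subseteq I$. For $j\in I\cup\{0\}$, put
\[
a_j=\nabla g_j(\hat x),\qquad b_j(x)=g_j(x)-g_j(\hat x)-\ip{a_j,x-\hat x}\ge0,\qquad V_j=\ker\nabla^2g_j(\hat x).
\]
The KKT conditions at $\hat x$ give
\begin{equation}\label{eq:Ystar}
\Ys=\Big\{y\ge0:\ y_j=0\text{ for }j\notin I,\quad a_0+\sum_{j\in I}y_ja_j=0\Big\}.
\end{equation}
Since $\hat y\in\ri\Ys$, every multiplier is supported in $E$. The first-order part of the next lemma is a variant of an observation of Mangasarian~\cite{Mang}.

\begin{lemma}\label{lem:const}
For $j\in I\cup\{0\}$ and $\bar x\in\Xs$,
\[
g_j(\bar x)=g_j(\hat x),\quad\nabla g_j(\bar x)=a_j,\quad\ip{a_j,\bar x-\hat x}=0,\quad\bar x-\hat x\in V_j,\quad\ker\nabla^2g_j(\bar x)=V_j .
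\]
Hence the nonzero eigenvalues of $\nabla^2g_j$ are bounded away from zero on bounded subsets of $\Xs$.
\end{lemma}

\begin{proof}
The convex function $g_j$ attains its maximum over $\Xs$ at $\hat x\in\ri\Xs$, so it is constant there. Differentiating along the segment from $\hat x$ to $\bar x$ gives $\ip{a_j,\bar x-\hat x}=0$. Thus the nonnegative function $b_j$ vanishes on $\Xs$, and so does its gradient. Differentiating the gradient along the same segment gives $\bar x-\hat x\in V_j$.

Any $x'\in\ri\Xs$ can be written as $\lambda\bar x+(1-\lambda)x''$ with $x''\in\Xs$ and $\lambda\in(0,1)$. By convexity, $b_j(x'+\lambda d)\le\lambda b_j(\bar x+d)$ for all $d$. Therefore $\lambda\nabla^2g_j(x')\preceq\nabla^2g_j(\bar x)$, and the kernel at $\bar x$ is contained in the kernel at $x'$. It follows that the kernel equals $V_j$ on $\ri\Xs$ and is contained in $V_j$ on $\Xs$. Continuity of the Hessian gives the reverse inclusion. The last claim follows by compactness.
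\end{proof}

\begin{lemma}[\textbf{Dual error bounds}]\label{lem:dual}
For $z=(x,y)\in\cD'$ and $\bar z=(\bar x,\bar y)\in\sol\cap\cD$,
\begin{align}
\dist(y,\Ys)&\lesssim\|\nabla_x\cL(\bar x,y)\|+\ip{F(z),z-\bar z},\label{eq:dual1}\\
\dist(y,\Ys)^2&\lesssim\|\nabla_x\cL(x,y)\|^2+\ip{F(z),z-\bar z}.\label{eq:dual2}
\end{align}
\end{lemma}

\begin{proof}
Let $\phi(w)=\cL(w,y)-\cL(x,y)-\ip{\nabla_x\cL(x,y),w-x}\ge0$. Direct expansion gives
\begin{equation}\label{eq:gap}
\ip{F(z),z-\bar z}=\phi(\bar x)+\big[\cL(x,\bar y)-\ps\big]+\big[-\ip{y,G(\bar x)}\big],
\end{equation}
a sum of three nonnegative terms. Convexity of $\cL(\cdot,y)$ gives
\[
-\ip{y,G(\hat x)}\le-\ip{y,G(\bar x)}+R\,\|\nabla_x\cL(\bar x,y)\| .
\]
Since $g_j(\hat x)<0$ for $j\notin I$, the right side of \eqref{eq:dual1} bounds each such $y_j$ up to a constant. By Lemma~\ref{lem:const},
\[
a_0+\sum_{j\in I}y_ja_j=\nabla_x\cL(\bar x,y)-\sum_{j\notin I}y_j\nabla g_j(\bar x).
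\]
Hoffman's bound for \eqref{eq:Ystar} now yields \eqref{eq:dual1}.

Choose a constant $C$ that bounds both $\|\nabla\phi(\bar x)\|$ and the Lipschitz constant of $\nabla\phi$ on the unit ball around $\bar x$. Then
\[
0\le\phi\big(\bar x-\nabla\phi(\bar x)/C\big)\le\phi(\bar x)-\|\nabla\phi(\bar x)\|^2/(2C).
\]
Hence $\|\nabla_x\cL(\bar x,y)-\nabla_x\cL(x,y)\|^2\lesssim\ip{F(z),z-\bar z}$. Since this inner product is bounded, squaring \eqref{eq:dual1} gives \eqref{eq:dual2}.
\end{proof}

\subsection{The linearized problem}

Fix a run with limit $\zs$, and define
\[
F_\star(z)=\big(H(x-\xs)+\nabla_x\cL(\xs,y),\,-G_\star(x)\big),\qquad Q(x)=\ip{x-\xs,H(x-\xs)} .
\]
The map $F_\star$ is the first-order expansion of $F$ at $\zs$, so
\begin{equation}\label{eq:taylor}
\|F(z)-F_\star(z)\|\lesssim\|z-\zs\|^{1+\beta}\qquad\text{for }z\in\cD' .
\end{equation}
Let $\bar z\in\cK$. The affine function $\ip{\bar y-\ys,G_\star(\cdot)}$ has zero value and zero gradient at $\xs$, because $\bar y$ and $\ys$ are both multipliers. Thus $\ip{\bar y,G_\star(\bar x)}=\ip{\ys,G_\star(\bar x)}=0$. Also, $F_\star(\bar z)=(0,-G_\star(\bar x))$. It follows that
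\begin{equation}\label{eq:lingap}
\ip{F_\star(z),z-\bar z}=Q(x)-\ip{y,G_\star(\bar x)}\ge Q(x)\qquad\text{for }z\in\cZ,\ \bar z\in\cK .
\end{equation}

\begin{lemma}\label{lem:static}
Let $z\in\cD$ satisfy $\|z-\zs\|<\sigma$. Let $\xi\in\cF(z)$ and $\varepsilon=\|\xi\|+\|z-\zs\|^{1+\beta}$. Then
\[
\dist(z,\cK)\lesssim\sqrt{Q(x)/\sigma}+\varepsilon\qquad\text{and}\qquad\dist(z,\cK)\lesssim\varepsilon/\sigma .
\]
\end{lemma}

\begin{proof}
Write $\xi=F(z)-(0,\nu)$ and $\tau=\sqrt{Q(x)/\sigma}+\varepsilon$. By \eqref{eq:taylor}, the vector $\xi_\star=F_\star(z)-(0,\nu)$ has norm $\lesssim\varepsilon$. Since $y_B>0$, we have $\nu_B=0$. Therefore
\[
\|G_\star(x)_+\|+\|G_\star(x)_B\|\lesssim\varepsilon,\qquad\|\nabla_x\cL(\xs,y)\|\lesssim\varepsilon+\|H(x-\xs)\|\lesssim\tau .
\]
Also $\ip{F(z),z-\zs}\le\ip{\xi,z-\zs}\le\varepsilon$. So \eqref{eq:dual1} gives $\dist(y,\Ys)\lesssim\tau$.

For the primal part, consider the polyhedron
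\[
X_B=\hat x+\big\{d:\ d\in V_j\ (j\in B\cup\{0\}),\quad\ip{a_j,d}=0\ (j\in B),\quad\ip{a_j,d}\le0\ (j\in I)\big\}.
\]
It depends on $\zs$ only through $B$, so it belongs to a fixed finite family. Lemma~\ref{lem:const} gives $G_\star(x)_j=\ip{a_j,x-\hat x}$ for $j\in I$, and
\[
\sigma\sum_{j\in B\cup\{0\}}\dist(x-\hat x,V_j)^2\lesssim Q(x).
\]
By Hoffman's bound, the projection $x'$ of $x$ onto $X_B$ satisfies $\|x-x'\|\lesssim\tau$.

Points of $X_B$ meet all the primal conditions defining $\cK$, except possibly $G_\star(\cdot)_j\le0$ for $j\notin I$. For such $j$, we have $G_\star(x')_j\lesssim\tau$ and $G_\star(\hat x)_j\le g_j(\hat x)<0$. Hence $x'+\min\{1,C\tau\}(\hat x-x')$ meets these conditions too. Since $\|\hat x-x'\|\le R$, this proves the first bound.

Applying \eqref{eq:lingap} with $\bar z=\proj_\cK(z)$ gives $Q(x)\le\ip{\xi_\star,z-\bar z}\lesssim\varepsilon\dist(z,\cK)$. Inserting this into the first bound proves the second.
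\end{proof}

\begin{lemma}\label{lem:dyn}
There are constants $c_0\in(0,1/2]$ and $C_0\ge1$ such that, whenever $r_k<\sigma$,
\[
D_{k+1}\le(1-c_0\sigma)D_k+C_0r_k^{1+\beta}\qquad\text{and}\qquad s_k\le C_0\big(D_k+r_k^{1+\beta}\big).
\]
\end{lemma}

\begin{proof}
Let $\rho=r_k^{1+\beta}$ and $\bar z=\proj_\cK(z^k)$. Since $s_k\lesssim r_k$, \eqref{eq:taylor} and \eqref{eq:lingap} give
\[
\Gamma_k(\bar z)\ge Q(\tilde x^{k+1})-C\rho(D_k+s_k).
\]
Insert this into \eqref{eq:descent} and absorb the term $\rho s_k$ by Young's inequality:
\begin{equation}\label{eq:dyn}
D_{k+1}^2+c\big(Q(\tilde x^{k+1})+s_k^2\big)\le D_k^2+C\rho D_k+C\rho^2 .
\end{equation}
This proves the bound on $s_k$.

Next apply the first bound of Lemma~\ref{lem:static} to $(z^{k+1},\xi^{k+1})$. Use $e_{k+1}\lesssim s_k$, $\ Q(x^{k+1})\lesssim Q(\tilde x^{k+1})+s_k^2$, and $D_k\le D_{k+1}+s_k$. We obtain
\[
\sigma D_k^2\lesssim Q(\tilde x^{k+1})+s_k^2+\rho^2 .
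\]
With \eqref{eq:dyn}, this gives $D_{k+1}^2\le(1-2c_0\sigma)D_k^2+C\rho D_k+C\rho^2$ for some $c_0\le1/2$. The right side is at most $((1-c_0\sigma)D_k+C_0\rho)^2$ when $C_0$ is large.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dich}}\label{app:dich}

We use an invariant cone, as in center manifold theory. Let $\theta=c_0/(8C_0)$. Call the iterate $z^k$ \emph{trapped} if
\[
r_k>0,\qquad r_k^\beta\le\theta^2\sigma^2,\qquad D_k\le\theta\sigma r_k .
\]
The second condition implies $r_k<\sigma$, so Lemma~\ref{lem:dyn} applies.

\paragraph{Case 1: some iterate is trapped.} If $z^k$ is trapped, then $s_k\le2C_0\theta\sigma r_k$. Hence $r_{k+1}\ge(1-c_0\sigma/4)r_k>0$, and
\[
D_{k+1}\le(1-c_0\sigma+C_0\theta\sigma)\,\theta\sigma r_k\le\theta\sigma r_{k+1}.
\]
So all later iterates are trapped. Since $(1-c_0\sigma/4)^{1+\beta}\ge1-c_0\sigma/2$, the ratio $\chi_k=D_k/r_k^{1+\beta}$ satisfies
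\[
\chi_{k+1}\le\frac{(1-c_0\sigma)\chi_k+C_0}{1-c_0\sigma/2}.
\]
It is therefore bounded, and $D_k+s_k=O(r_k^{1+\beta})$. From $r_{k+1}\ge r_k-s_k$ we get $r_{k+1}^{-\beta}\le r_k^{-\beta}+O(1)$. The run is slow.

\paragraph{Case 2: no iterate is trapped.} For all large $k$ we have $r_k^\beta\le\theta^2\sigma^2$, and thus $\theta\sigma r_k\le D_k$. Hence $r_k^{1+\beta}\le\theta\sigma D_k$ and $D_{k+1}\le(1-c_0\sigma/2)D_k$. Since $r_k\le D_k/(\theta\sigma)$, the run is fast. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We need two estimates on the multipliers. The first confines them near $\ys$. The second shows that they must move unless the primal iterates are nearly optimal on average.

\begin{lemma}\label{lem:pin}
For all $k$, we have $\|y^k-\ys\|\le D_k+r_k^2/(2\sigma)$.
\end{lemma}

\begin{proof}
Let $y'=\proj_{\Ys}(y^k)$ and $t=\|y'-\ys\|$. Since $\|y^k-y'\|\le D_k$, it suffices to bound $t$, which we may assume positive. The point $y''=\ys+\sigma(y'-\ys)/t$ satisfies the equations in \eqref{eq:Ystar}. It is nonnegative on $B$ by the definition of $\sigma$, and off $B$ because $y'\ge0$. Thus $(\xs,y'')\in\sol$. Expanding \eqref{eq:star} at this solution gives
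\[
r_k^2\ge2\ip{y^k-\ys,y''-\ys}=\frac{2\sigma}t\ip{y^k-\ys,y'-\ys}\ge2\sigma t .
\]
The last step uses $\ip{y^k-y',\ys-y'}\le0$.
\end{proof}

\begin{lemma}\label{lem:avg}
For $i\ge0$ and $T\ge1$, the average $\bar x=\frac1T\sum_{l=i+1}^{i+T}\tilde x^l$ satisfies
\[
\Phi(\bar x)\lesssim\frac{r_i^2+\|y^i-y^{i+T}\|}T .
\]
\end{lemma}

\begin{proof}
Let $y\ge0$. By \eqref{eq:cc}, $\Gamma_l(\xs,y)\ge\cL(\tilde x^{l+1},y)-\ps$. Summing \eqref{eq:descent} and using convexity gives
\[
2\eta T\big(\cL(\bar x,y)-\ps\big)\le r_i^2-r_{i+T}^2+2\ip{y^i-y^{i+T},\ys-y}.
\]
Taking $y=0$ bounds $f(\bar x)-\ps$. Taking $y$ to be $\ys$ plus the $j$th coordinate vector bounds $g_j(\bar x)$, because $\cL(\bar x,\ys)\ge\ps$.
\end{proof}

\begin{proof}[Proof of part $(i)$]
Suppose that a run is slow. For large $i$, let $T=\lceil r_i^{-1/2}\rceil$, and define $\bar x$ as in Lemma~\ref{lem:avg}. Since $\beta>1/2$,
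\[
\|\bar x-x^i\|\le\sum_{l=i}^{i+T-1}s_l=O(Tr_i^{1+\beta})=o(r_i).
\]
Also $\dist(y^i,\Ys)\le D_i=o(r_i)$, while $\dist(z^i,\sol)\ge r_i/2$. Hence $\dist(\bar x,\Xs)\ge r_i/3$ for large $i$.

On the other hand, Lemma~\ref{lem:pin} gives $\|y^i-y^{i+T}\|=O(r_i^{1+\beta})$. Lemma~\ref{lem:avg} then gives
\[
\Phi(\bar x)=O(r_i^{3/2+\beta})=o(r_i^2).
\]
This contradicts \eqref{eq:QG}. By Proposition~\ref{prop:dich}, every run is fast.
\end{proof}

\begin{proof}[Proof of part $(ii)$]
There is a bounded sequence $x_i$ with $t_i=\dist(x_i,\Xs)>0$ and $\Phi(x_i)/t_i^2\to0$. Passing to a subsequence, assume $x_i\to\bar x$. Then $\Phi(\bar x)=0$, so $\bar x\in\Xs$ and $t_i\to0$. Suppose that $R>\|\bar x-\hat x\|$.

Let $z_i'=(x_i',y_i')=(\mathrm{Id}+\cF)^{-1}(x_i,\hat y)$ and $\xi_i=(x_i,\hat y)-z_i'\in\cF(z_i')$. Then $z_i'\to(\bar x,\hat y)$, so $z_i'\in\cD$ for large $i$. By normality and \eqref{eq:cc},
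\[
\|\xi_i\|^2\le\ip{F(z_i'),(x_i,\hat y)-z_i'}\le\cL(x_i,y_i')-\cL(x_i',\hat y)\le\cL(x_i,y_i')-\ps\lesssim\Phi(x_i).
\]
Thus $\|\xi_i\|/t_i\to0$ and $\dist(z_i',\sol)/t_i\to1$. In particular, \eqref{eq:MS} fails whenever quadratic growth does.

Now start a run at $z^0=z_i'$. Its initial error satisfies $t_i/2\le r_0\le3t_i$ for large $i$. Its limit therefore tends to $(\bar x,\hat y)$ as $i\to\infty$. All multipliers are supported in $E$, so the value of $\sigma$ for these runs stays bounded away from zero. The constants in Lemma~\ref{lem:static} do not depend on the run, and hence
\[
\frac{D_0}{r_0}\lesssim\frac1\sigma\Big(\frac{\|\xi_i\|}{r_0}+r_0^\beta\Big)\longrightarrow0\qquad\text{as }i\to\infty .
\]
For large $i$, the point $z^0$ is trapped. By Case~1 of Appendix~\ref{app:dich}, the run is slow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}

We first bound the speed of the iterates. This estimate does not use quadratic growth.

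\begin{lemma}\label{lem:speed}
Under Assumptions~\ref{a:problem}--\ref{a:res}, we have $e_{k+K}\lesssim r_k/K$ for all $k\ge0$ and $K\ge1$. Moreover, $\|z^{k+1}-z^k\|\lesssim e_k$ and $\Phi(x^k)\lesssim e_k$ for all $k\ge1$.
\end{lemma}

\begin{proof}
For $l\ge1$, write $\xi^l=(u^l,-w^l)$, where $w^l=G(x^l)+\nu^l$. Let $d_l=(e_l^2-e_{l+1}^2)^{1/2}\le e_l$ and $\Delta^l=y^{l+1}-y^l$. By Assumption~\ref{a:res} and \eqref{eq:update}, both $\xi^{l+1}$ and $(z^l-z^{l+1})/\eta$ lie within $Cd_l$ of $\xi^l$. This gives $\|z^{l+1}-z^l\|\lesssim e_l$. By convexity,
\begin{equation}\label{eq:Lup}
\cL(z^l)\le\cL(\xs,y^l)+\ip{u^l,x^l-\xs}\le\ps+e_lr_l .
\end{equation}
Since $f(x^l)=\cL(z^l)-\ip{y^l,w^l}$ and $G(x^l)\le w^l$, we get $\Phi(x^l)\lesssim e_l$.

A tail of a run satisfies the same assumptions, so it remains to prove $e_K\lesssim r_0/K$. Let $\Pi$ be the orthogonal projection onto
\[
W=\Big\{\lambda\in\R^m:\ \lambda_j=0\text{ for }j\notin E,\quad\sum_{j\in E}\lambda_ja_j=0\Big\}\supseteq\Ys-\Ys ,
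\]
and put $h^l=(\mathrm{Id}-\Pi)(y^l-\ys)$. We claim that
\begin{equation}\label{eq:sums}
\sum_{l\ge1}\|h^l\|^2\lesssim r_0^2\qquad\text{and}\qquad\sum_{l\ge1}\|\Pi\Delta^l\|\lesssim r_0 .
\end{equation}
For the first sum, apply \eqref{eq:dual2} at $\tilde z^{l+1}$, where $\eta\nabla_x\cL(\tilde z^{l+1})=x^l-x^{l+1}$. With \eqref{eq:descent}, this gives
\[
\|h^l\|^2\le\dist(y^l,\Ys)^2\lesssim s_l^2+\Gamma_l(\zs)\lesssim r_l^2-r_{l+1}^2 .
\]
For the second, let $\lambda\in W$ be a unit vector. The affine parts of the constraints cancel in $\ip{\lambda,G}$, so
\[
\ip{\lambda,\Delta^l}=\eta\sum_{j\in E}\lambda_j\big(b_j(\tilde x^{l+1})+\nu_j^{l+1}\big)\lesssim\sum_{j\in E}\hat y_j\big(b_j(\tilde x^{l+1})+\nu_j^{l+1}\big)\le\Gamma_l(\hat z).
\]
The last step uses \eqref{eq:gap} and $\cL(\cdot,\hat y)-\ps=b_0+\sum_{j\in E}\hat y_jb_j$. By \eqref{eq:descent},
\[
2\eta\sum_l\Gamma_l(\hat z)\le\|z^0-\hat z\|^2-\|\zs-\hat z\|^2\le2Rr_0 .
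\]
This proves \eqref{eq:sums}.

Next, convexity in $x$ and $\ip{\nu^l,\Delta^l}\ge0$ give
\[
\eta e_l^2-Ce_ld_l\le\ip{\xi^{l+1},z^l-z^{l+1}}\le\cL(z^l)-\cL(z^{l+1})+\ip{w^l+w^{l+1},\Delta^l}.
\]
Replace $w^l$ by $w^{l+1}$ in the last term, at a cost of $Ce_ld_l$, and write $\Delta^l=\Pi\Delta^l+h^{l+1}-h^l$. With $\Psi_l=\cL(z^l)-\ps-2\ip{w^l,h^l}$, we obtain
\[
\eta e_l^2\le\Psi_l-\Psi_{l+1}+C\big(e_ld_l+e_l\|\Pi\Delta^l\|+d_l\|h^l\|\big).
\]
Let $U_k=\sum_{l\ge k}e_l^2$. Lemma~\ref{lem:basic} gives $U_1\lesssim r_0^2$. We also have $\Psi_l\to0$, $\ \sum_{l\ge k}d_l^2\le e_k^2$, and $\Psi_k\le3e_kr_0$ by \eqref{eq:Lup}. Sum the last display over $l\ge k$, using Cauchy--Schwarz, \eqref{eq:sums}, and monotonicity of $e_l$. The result is
\[
U_k\lesssim e_kr_0 .
\]
As long as $U_{k+1}>0$, it follows that $U_{k+1}^{-1}-U_k^{-1}\ge e_k^2/U_k^2\ge c/r_0^2$. Therefore $U_k\lesssim r_0^2/k$. Finally, $\frac K2e_K^2\le U_{\lceil K/2\rceil}\lesssim r_0^2/K$.
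\end{proof}

We now prove the theorem in four steps.

\paragraph{Step 1: the sublinear stage.} Let $k\ge1$. Since $\ip{F(z^k),z^k-\zs}\le e_kr_k$, inequality \eqref{eq:dual2} gives
\begin{equation}\label{eq:ydist}
\dist(y^k,\Ys)^2\lesssim e_k^2+e_kr_k .
\end{equation}
Quadratic growth gives $\dist(x^k,\Xs)^2\lesssim\Phi(x^k)\lesssim e_k$. Hence $r_k^2\lesssim e_k$, and Lemma~\ref{lem:speed} yields $(2k\,r_{2k})^2\lesssim k\,r_k$. So $kr_k$ is bounded by a constant along powers of two. By monotonicity,
\begin{equation}\label{eq:stage1}
r_k\lesssim1/k\qquad\text{for all }k\ge1 .
\end{equation}
In particular, $r_{k_0}<\sigma$ for some $k_0\lesssim1/\sigma$.

\paragraph{Step 2: two coupled recursions.} Let $k\ge k_0$. Iterating Lemma~\ref{lem:dyn} with $\beta=1$ gives
\begin{equation}\label{eq:recD}
\sigma D_l\le e^{-c_0\sigma(l-k)}\sigma D_k+C_1r_k^2\qquad\text{for }l\ge k,
\end{equation}
where $C_1=C_0/c_0\ge1$. By Lemma~\ref{lem:pin}, $\|y^l-\ys\|\lesssim D_k+r_k^2/\sigma$ for all $l\ge k$.

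Let $M$ be a positive integer, to be chosen below. Set $T=\lceil M/\sigma\rceil$, $K=MT$, and $i=k+K$, and define $\bar x$ as in Lemma~\ref{lem:avg}. Lemma~\ref{lem:speed} gives $e_i\lesssim r_k/K$. We then have
\begin{align*}
\|\bar x-x^i\|&\le\frac1T\sum_{l=i}^{i+T-1}\big(\|z^l-z^i\|+s_l\big)\lesssim Te_i+\frac{r_i}{\sqrt T}\lesssim\frac{r_k}{\sqrt M}
&&\text{(Lemmas~\ref{lem:basic} and~\ref{lem:speed})},\\
\dist(y^i,\Ys)^2&\lesssim r_k^2/K\le r_k^2/M&&\text{(by \eqref{eq:ydist})},\\
\dist(\bar x,\Xs)^2&\lesssim\Phi(\bar x)\lesssim\frac{D_k+r_k^2/\sigma}T\le\frac{\sigma D_k+r_k^2}M&&\text{(Lemma~\ref{lem:avg})}.
\end{align*}
Since $r_i\le2\dist(z^i,\sol)$, these estimates combine to
\begin{equation}\label{eq:recr}
r_{k+K}^2\le\frac{C_2}M\big(r_k^2+\sigma D_k\big),
\end{equation}
with $C_2$ independent of $M$.

\paragraph{Step 3: the linear stage.} Let $\Lambda_k=r_k^2+\sigma D_k/(4C_1)$. By \eqref{eq:recD}, \eqref{eq:recr}, and $\sigma K\ge M$,
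\[
\Lambda_{k+K}\le\Big(\frac{4C_1C_2}M+e^{-c_0M}+\frac14\Big)\Lambda_k\le\frac12\Lambda_k ,
\]
once $M$ is a large enough constant. Both $K$ and $k_0$ are $\lesssim1/\sigma$, and $\Lambda_{k_0}\le2\sigma^2$. Hence
\[
r_k\lesssim\sigma e^{-c\sigma k}\lesssim k^{-1}e^{-c\sigma k/2}\qquad\text{for }k\ge k_0 .
\]
For $1\le k<k_0$, the last bound follows from \eqref{eq:stage1}, because $\sigma k\lesssim1$. The bounds on $\Phi(x^k)$ and the residual follow from $\Phi(x^k)\lesssim e_k\lesssim r_{\lfloor k/2\rfloor}/k$.

\paragraph{Step 4: identification.} For $k\ge C/\delta$, \eqref{eq:stage1} gives $r_k<\delta/2$. Thus $G(x^k)_N<0$ and $y^k_B>0$. It remains to show that $y^k_N=0$.

Let $j\in N$. Lemma~\ref{lem:const} implies $j\notin I$, so $g_j(\hat x)<0$. With $t=\delta/(2\max\{R,1\})$, the point $x'=x^k+t(x^k-\hat x)$ satisfies $\|x'-\xs\|<\delta$. Therefore $g_j(x')<0$, and convexity gives
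\[
g_j(x^k)\le\frac{g_j(x')+t\,g_j(\hat x)}{1+t}\le-c\delta .
\]
If $y_j^k>0$, then $\nu_j^k=0$, and so $c\delta\le|g_j(x^k)|\le e_k\lesssim1/k$. This is impossible for $k\ge C/\delta$ when $C$ is large enough. Hence $z^k\in\cM$. \qed

\end{document}
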